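\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\mucv}{\hat\mu_{\mathrm{cv}}}

\title{The price of debiasing follows from a symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An automatic metric can lower the cost of unbiased human evaluation, but only up to a point: Chaganty, Mussmann and Liang (2018) showed that no unbiased estimator has a smaller worst-case variance than control variates.
Their proof rests on sufficiency, completeness and the Lehmann--Scheff\'e theorem.
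In this paper, we derive the full theorem from a symmetry.
If the true score is drawn from the same distribution as the estimation error, then in a Gaussian model the two can be exchanged without altering the data.
An estimator that is unbiased for one is therefore unbiased for the other, and the bound follows from Jensen's inequality.
The proof uses no density, derivative or limit.
\end{abstract}

\section{Introduction}

Language generation systems are often evaluated by combining a few human judgments with many scores from an automatic metric or a model acting as a judge \citep{chaganty,dorner,multi}.
\citet{chaganty} determined how much such a combination can save: among unbiased estimators, control variates are minimax optimal.
The difficult half of their theorem is the lower bound, which must cover arbitrary nonlinear functions of the data.
They obtain it by factorizing a Gaussian likelihood and invoking the theory of complete sufficient statistics.
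The standard alternatives also start from the likelihood, and then differentiate it or pass to a limit (Section~\ref{sec:related}).

Can we see why the bound holds without writing down a likelihood?
In this paper, we do so by \emph{swapping the truth and the error}.
The lower bound then takes one covariance calculation and a few lines of conditioning.
The only special property of Gaussians that it needs is that uncorrelated, jointly Gaussian vectors are independent.

\section{Optimal unbiased evaluation}
\label{sec:method}

We first recall the model of \citet{chaganty}.
Let $z$ be a random system output, $Y(z)$ a noisy human judgment of it, and $f(z)=\E[Y(z)\mid z]$.
The quantity to be estimated is $\mu=\E[f(z)]$.
An automatic metric $g(z)$ is available, standardized to mean $0$ and variance $1$.
Let $\sP$ be the class of all such distributions with given finite values of
\begin{equation}
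\sigma_f^2=\Var(f(z)),\qquad
\sigma_a^2=\E[\Var(Y(z)\mid z)],\qquad
\alpha=\Cov(f(z),g(z)).
\end{equation}
Necessarily $\alpha^2\le\sigma_f^2$.
Write $\rho=\alpha/\sigma_f$, with $\rho=0$ if $\sigma_f=0$.

We observe $n\ge1$ independent copies $(y_i,g_i)$ of $(Y(z),g(z))$.
An estimator $\hat\mu$ is any measurable function of these pairs, and it may depend on $\sigma_f^2$, $\sigma_a^2$ and $\alpha$.
It is \emph{unbiased} if $\E[\hat\mu]=\mu$ under every distribution in $\sP$.

\subsection{Control variates estimator}

Define
\begin{equation}
\mucv=\frac1n\sum_{i=1}^n (y_i-\alpha g_i),
\qquad
v=\sigma_f^2(1-\rho^2)+\sigma_a^2=\sigma_f^2-\alpha^2+\sigma_a^2 .
\end{equation}

\begin{theorem}[{\citealp[Theorem 3.1]{chaganty}}]
\label{thm:main}
The estimator $\mucv$ is unbiased and has variance $v/n$ under every $P\in\sP$.
Every unbiased estimator $\hat\mu$ satisfies
\begin{equation}
\sup_{P\in\sP}\Var_P(\hat\mu)\ \ge\ \frac vn .
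\end{equation}
\end{theorem}

The proof is in Appendix~\ref{sec:mainproof}, and its idea is as follows.
Let $M$ be the true score and $N=\mucv-M$ the error of control variates.
Gaussian data reveal only the sum $M+N$, along with residuals that are independent of both terms.
We are free to make $M$ random, so we give it the distribution of $N$.
Now nothing distinguishes truth from error, and hence
\[
\E[\hat\mu\mid M]=M
\qquad\text{forces}\qquad
\E[\hat\mu\mid N]=N .
\]
Since $M$ is centered and independent of $N$, this says that $\E[\hat\mu-M\mid N]=N$.
In words, every unbiased estimator makes the same error as control variates, plus further noise of conditional mean zero.

\subsection{Discussion of assumptions}

\citet{chaganty} introduce $\mu$ as an average over a finite set of outputs, but their worst case ranges over general distributions, including Gaussian ones.
Theorem~\ref{thm:main} follows that convention.
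A reader who admits only finite sets of outputs reaches the same conclusion.

\begin{proposition}
\label{prop:finite}
Theorem~\ref{thm:main} still holds if $\sP$ is restricted, both in the supremum and in the definition of unbiasedness, to distributions in which $z$ is uniform on a finite set (of any size) and $Y(z)$ takes finitely many values.
\end{proposition}

This supplement is proved in Appendix~\ref{sec:finiteproof} and plays no part in the proof of the theorem.

\section{Related work}
\label{sec:related}

The theorem, the variance calculation and the choice of a Gaussian family as the hard case are all due to \citet{chaganty}.
We replace their Lemma B.2, which uses the Fisher--Neyman factorization theorem, the completeness of the normal location family (a uniqueness theorem for Laplace transforms) and the Lehmann--Scheff\'e theorem.

Three other classical routes lead to the bound.
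The first is the Cram\'er--Rao inequality \citep[Chapter 2]{lc}, which \citet{dorner} use to prove an analogue for binary scores.
For the Gaussian family, it requires differentiating the expectation of an arbitrary estimator under the integral sign.
The second, and the shortest self-contained one that we knew of, is the method of \citet{hammersley} and \citet{chapman}.
One forms the likelihood ratio between the means $m$ and $0$, computes its second moment by a Gaussian integral, applies Cauchy--Schwarz to get the bound $m^2/(e^{nm^2/v}-1)$, and lets $m\to0$.
The third computes Bayes risks along a sequence of increasingly diffuse priors \citep[Chapter 5]{lc}; \citet{multi} use it to prove minimax optimality with several automatic metrics.
Our proof needs no likelihood ratio, posterior or limit, and it treats $v=0$ along with all other values.
The older routes do yield further information that Theorem~\ref{thm:main} does not assert: the third covers the squared error of biased estimators, and the others bound the variance at each individual Gaussian distribution.

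Our ingredients are standard.
Bounding a worst case by an average, and separating a normal sample mean from its residuals, are textbook devices \citep{lc}.
Conditioning a symmetric function on one of its arguments goes back to \citet{hoeffding}, and \citet{kagan} develop related variance inequalities for location families.
\citet{noorbaloochi} study unbiasedness in the presence of a prior.
In survey sampling, \citet{aronow} bound the worst-case risk of unbiased estimators by randomizing the parameter and projecting.
The step we contribute is to take the prior equal to the law of the error and then exchange the two.
We are not aware of an earlier proof along these lines.

\section{Discussion}

The optimality of control variates comes down to two separate facts.
The first is that an unbiased estimator cannot reduce the worst-case variance of additive noise by using information independent of that noise (Lemma~\ref{lem:swap}).
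This holds for any centered noise of finite variance.
The second is that $\sP$ contains distributions under which the error of $\mucv$ is independent of the metric scores and the residuals.
Only the second fact involves Gaussians.

\begin{thebibliography}{99}

\bibitem[Aronow and Lopatto(2026)]{aronow}
P.~M. Aronow and P.~Lopatto. 2026.
Minimax unbiased estimation for finite populations with bounded outcomes.
arXiv:2605.20572.

\bibitem[Chaganty et~al.(2018)]{chaganty}
A.~T. Chaganty, S.~Mussmann, and P.~Liang. 2018.
The price of debiasing automatic metrics in natural language evaluation.
In \emph{Proceedings of ACL}. arXiv:1807.02202.

\bibitem[Chapman and Robbins(1951)]{chapman}
D.~G. Chapman and H.~Robbins. 1951.
Minimum variance estimation without regularity assumptions.
\emph{Annals of Mathematical Statistics}, 22:581--586.

\bibitem[Cowen-Breen et~al.(2026)]{multi}
C.~Cowen-Breen, A.~Agarwal, S.~Bates, W.~W. Cohen, J.~Eisenstein, A.~Globerson, and A.~Fisch. 2026.
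Multiple-prediction-powered inference.
arXiv:2603.27414.

\bibitem[Dorner et~al.(2024)]{dorner}
F.~E. Dorner, V.~Y. Nastl, and M.~Hardt. 2024.
Limits to scalable evaluation at the frontier: LLM as judge won't beat twice the data.
arXiv:2410.13341.

\bibitem[Hammersley(1950)]{hammersley}
J.~M. Hammersley. 1950.
On estimating restricted parameters.
\emph{Journal of the Royal Statistical Society, Series B}, 12:192--240.

\bibitem[Hansen(2022)]{hansen}
B.~E. Hansen. 2022.
A modern Gauss--Markov theorem.
\emph{Econometrica}, 90:1283--1294.

\bibitem[Hoeffding(1948)]{hoeffding}
W.~Hoeffding. 1948.
A class of statistics with asymptotically normal distribution.
\emph{Annals of Mathematical Statistics}, 19:293--325.

\bibitem[Kagan et~al.(2013)]{kagan}
A.~M. Kagan, T.~Yu, A.~Barron, and M.~Madiman. 2013.
Contribution to the theory of Pitman estimators.
arXiv:1302.3238.

\bibitem[Lehmann and Casella(1998)]{lc}
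E.~L. Lehmann and G.~Casella. 1998.
\emph{Theory of Point Estimation}, 2nd edition. Springer.

\bibitem[Noorbaloochi and Meeden(2015)]{noorbaloochi}
S.~Noorbaloochi and G.~Meeden. 2015.
Unbiasedness and Bayes estimation.
arXiv:1512.03508.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Main Theorem}
\label{sec:mainproof}

We use two lemmas.
The first computes the variance of $\mucv$, and the second is the swap.

\begin{lemma}
\label{lem:variance}
Under every $P\in\sP$, the estimator $\mucv$ has mean $\mu$ and variance $v/n$.
\end{lemma}

\begin{proof}
Conditioning on the output gives $\E[y_i]=\mu$, $\Var(y_i)=\sigma_f^2+\sigma_a^2$ and $\Cov(y_i,g_i)=\alpha$.
So the independent terms $y_i-\alpha g_i$ have mean $\mu$ and variance $\sigma_f^2+\sigma_a^2-2\alpha^2+\alpha^2=v$.
\end{proof}

\begin{lemma}
\label{lem:swap}
Let $N$ have mean zero and finite variance, and let $W$ be a random vector independent of $N$.
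If $F$ is measurable and $\E[F(m+N,W)]=m$ for all $m\in\mathbb{R}$, then
\[
\sup_m\,\Var(F(m+N,W))\ \ge\ \Var(N).
\]
\end{lemma}

\begin{proof}
Call the supremum $V$; we may assume it is finite.
Let $M$ be a copy of $N$ independent of $(N,W)$, and put $T=F(M+N,W)$.
Conditioning on $M$ shows that $\E[(T-M)^2]\le V$, so that $T$ is square integrable, and that $\E[T\mid M]=M$.
Exchanging $M$ and $N$ changes neither $T$ nor the law of $(M,N,W)$.
Hence also $\E[T\mid N]=N$.
Since $\E[M\mid N]=0$, Jensen's inequality gives
\[
V\ \ge\ \E[(T-M)^2]\ \ge\ \E\big[(\E[T-M\mid N])^2\big]\ =\ \E[N^2]. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:variance}, only the lower bound remains.
Let the output $z=(z_1,z_2)$ and the annotator's noise $\xi$ consist of three independent standard Gaussians.
For $m\in\mathbb{R}$, set
\[
g(z)=z_1,\qquad
f(z)=m+\alpha z_1+\sqrt{\sigma_f^2-\alpha^2}\;z_2,\qquad
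Y(z)=f(z)+\sigma_a\xi .
\]
This distribution lies in $\sP$ and has $\mu=m$.
Its samples are $y_i=m+\alpha g_i+\varepsilon_i$, where the $g_i\sim\mathcal N(0,1)$ and $\varepsilon_i\sim\mathcal N(0,v)$ are all independent and do not depend on $m$.

Let $N=\frac1n\sum_i\varepsilon_i$ and $W=(g_i,\ \varepsilon_i-N)_{i=1}^n$.
These are jointly Gaussian, with $\Cov(N,g_i)=0$ and $\Cov(N,\varepsilon_i-N)=v/n-v/n=0$, so $N$ is independent of $W$.
Because
\[
y_i=(m+N)+\alpha g_i+(\varepsilon_i-N),
\]
any estimator can be written as $\hat\mu=F(m+N,W)$, with $F$ not depending on $m$.
If $\hat\mu$ is unbiased, then Lemma~\ref{lem:swap} shows that its worst-case variance is at least $\Var(N)=v/n$.
\end{proof}

\subsection{Finite Sets of Outputs}
\label{sec:finiteproof}

For this supplement we use the classical Cram\'er--Rao argument on a finite space, where it amounts to reading off one coefficient of a polynomial.
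We tilt a distribution linearly, as in \citet{hansen}, and add a quadratic term to hold the variance fixed.

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Lemma~\ref{lem:variance} still applies, so we prove the lower bound.
For $|t|\le1$, define a distribution on $\{-2,0,2\}$ by
\[
p_t(\pm2)=\frac{(1\pm t)^2}{8},\qquad p_t(0)=\frac{3-t^2}{4}.
\]
It has mean $t$ and variance $1$, and $p_t(s)=p_0(s)(1+ts)+O(t^2)$.

Put $b=\sqrt{\sigma_f^2-\alpha^2}$.
For small $t$, draw independently $g$ uniform on $\{-1,1\}$, $s\sim p_{bt}$ and $s'\sim p_{\sigma_at}$.
Take $z=(g,s)$ and $Y(z)=\alpha g+bs+\sigma_as'$.
Then $f(z)=\alpha g+bs+\sigma_a^2t$, so this distribution lies in $\sP$.
Whenever $bt$ is rational, the law of $z$ has rational weights, and duplicating outputs makes it uniform on a finite set.
Thus infinitely many values of $t$, including $0$, give members of the restricted class.

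Let $\hat\mu$ be unbiased on that class and put $D=\hat\mu-\mucv$, a fixed function of $(g_i,s_i,s_i')_{i=1}^n$.
Its expectation $\E_t[D]$ is a polynomial in $t$ with infinitely many roots, so all of its coefficients vanish.
The constant coefficient is $\E_0[D]$, and the linear one is
\[
\E_0\Big[D\sum_i(bs_i+\sigma_as_i')\Big]=n\,\E_0[D\,\mucv].
\]
Hence $D$ and $\mucv$ are uncorrelated at $t=0$, and $\Var_0(\hat\mu)=v/n+\Var_0(D)\ge v/n$.
\end{proof}

\end{document}
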